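\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb,xspace}
\usepackage[colorlinks,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mpc}{\textsf{MPC}\xspace}
\newcommand{\local}{\textsf{LOCAL}\xspace}
\newcommand{\pram}{\textsf{PRAM}\xspace}
\newcommand{\crcw}{\textsf{CRCW}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rel}{\operatorname{Rel}}
\newcommand{\tail}{\operatorname{tail}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\begin{center}
{\huge\bf Unconditionally Optimal Coloring of Forests\\[2mm] on the CRCW PRAM}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{6mm}

\begin{abstract}
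We determine the randomized time complexity of $3$-coloring, maximal independent set and maximal matching on unrooted forests in the \crcw \pram model. All three can be solved in $O(\log\log n)$ time with linear work, and each needs $\Omega(\log\log n)$ time with polynomially many processors and $O(\log n)$-bit words. An $O(\log\log n)$ bound was known in the stronger low-space \mpc model [Grunau, Latypov, Maus, Pai, Uitto, DISC'23]. Its optimality there assumes the 1 vs 2 cycle conjecture and component stability. Our \pram lower bound needs neither. With polynomially many processors, we also obtain the optimal time $O(\log\log n)$ for $O(1)$-coloring, maximal independent set and maximal matching on planar graphs, and on graphs excluding any fixed clique minor.

\medskip
The main technical result is an unconditional lifting theorem. Suppose that a polynomial-size circuit of depth $d$ solves a componentwise labeling problem on the $n$-node graphs of a class closed under subgraphs and disjoint unions. Then on each fixed graph of the class with at most $n^{1/10}$ nodes, the problem has a randomized \local algorithm with $2^{O(d)}$ rounds, provided that this number is at most $\sqrt{\log n}$.
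\end{abstract}

\tableofcontents

\section{Introduction}

Grunau, Latypov, Maus, Pai and Uitto \cite{GLMPU23} showed how to $3$-color a forest, and how to find a maximal independent set (MIS) and a maximal matching in it, in $O(\log\log n)$ rounds of low-space massively parallel computation (\mpc). The evidence that this is optimal comes from the framework of Ghaffari, Kuhn and Uitto \cite{GKU19,CDP21}, which turns lower bounds for the distributed \local model into exponentially smaller parallel ones. That framework assumes the 1 vs 2 cycle conjecture, and it applies only to component-stable algorithms. An unconditional superconstant \mpc lower bound for these problems would separate $\mathsf{NC}^1$ from $\mathsf{P}$ \cite{RVW18}.

Is $\log\log n$ really the parallel complexity of these problems? We prove that it is in the classical model of parallel computing, the concurrent-read concurrent-write (\crcw) \pram.

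\begin{theorem}\label{thm:main}
Consider unrooted $n$-node forests of arbitrary degree, given as edge lists.
\begin{enumerate}
\item[(a)] A randomized \crcw \pram computes a $3$-coloring, an MIS and a maximal matching in $O(\log\log n)$ time and $O(n)$ work, with high probability.
\item[(b)] Every randomized \crcw \pram with $n^{O(1)}$ processors and $O(\log n)$-bit words that solves one of these problems with probability at least $2/3$ needs $\Omega(\log\log n)$ time. Coloring with $q\ge3$ colors needs $\Omega(\log\log_q n)$ time.
\end{enumerate}
\end{theorem}

We know of no earlier superconstant \pram lower bound for any of the three problems on forests. Part (b) permits non-uniform algorithms and places no stability restriction on them. It is not a lower bound for \mpc. Part (a) is a \pram algorithm and hence also gives the \mpc bounds of \cite{GLMPU23}, although our algorithm is randomized and theirs is deterministic.

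The same time bound holds well beyond forests, if we allow more processors and more colors.

\begin{theorem}\label{thm:minor}
Fix $h\ge3$. On $K_h$-minor-free graphs, a randomized \crcw \pram with $n^{O(1)}$ processors computes an $O(1)$-coloring, an MIS and a maximal matching in $O(\log\log n)$ time, with high probability. The constants depend on $h$. By Theorem~\ref{thm:main}(b), the time bound is optimal.
\end{theorem}

\subsection{\pram Model and the Limit of Exponential Speed-Up}

A \pram consists of synchronous processors with a shared memory. Cells and addresses have $O(\log n)$ bits. In one step a processor reads a cell, performs an operation on $O(1)$ words, and writes a cell. Its \emph{work} is the number of processor steps. Our algorithms tolerate an arbitrary winner among simultaneous writes to a cell. Our lower bounds hold even if the processor of smallest index always wins and every operation on words is allowed. The input is an array of edges in arbitrary order.

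Low-space \mpc simulates a \pram step in $O(1)$ rounds \cite{GSZ11}. It is the stronger model, since a machine may perform any computation on $n^\delta$ words for free. The algorithm of \cite{GLMPU23} depends on this power: each machine runs $\Theta(\log n)$ peeling iterations on the part of the forest that it has gathered.

\subparagraph*{The \local Model.} In $r$ rounds of the \local model \cite{Lin92}, a node learns its $r$-hop neighborhood and then chooses its output. Parallel algorithms can double the known radius in each step, which suggests that an $r$-round problem should take about $\log r$ parallel steps. The algorithms of \cite{BBF22,GLMPU23} attain this on forests. To show that nothing better is possible, one must deal with algorithms that do not work by exploring neighborhoods. A parallel algorithm may, for example, let every output depend on statistics of the whole input. Component stability forbids most such behavior by definition. We show that in a shallow circuit it does not help.

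\subsection{Our Technical Contribution}

A \emph{labeling problem} asks each node for a label for itself and one for each incident edge. Validity is invariant under isomorphism. The problem is \emph{componentwise} if a valid labeling remains valid when restricted to a union of components. Circuits read the adjacency matrix and have gates of unbounded fan-in.

\begin{theorem}[Lifting]\label{thm:lift}
For every integer $c\ge1$ there is a constant $K$ such that the following holds for all large $n$. Let $\mathcal G$ be a graph class closed under subgraphs and disjoint unions, and let $\Pi$ be a componentwise labeling problem with labels of at most $c\log n$ bits. Suppose that a randomized circuit with at most $n^c$ wires and depth $d\geq1$ solves $\Pi$ on each $n$-node graph of $\mathcal G$ with probability at least $1-\eps$, and that $K^d\le\sqrt{\log n}$.

Then for every $P\in\mathcal G$ with at most $n^{1/10}$ nodes, some randomized $K^d$-round \local algorithm solves $\Pi$ on $P$ with probability at least $1-\eps-n^{-1/3}$.
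\end{theorem}

The algorithm may depend on $P$, but a node is not told its position in $P$. The theorem therefore lifts those \local lower bounds that are proved on a fixed hard graph. This is the case for the bounds of Linial \cite{Lin92} and of Kuhn, Moscibroda and Wattenhofer \cite{KMW16}, and for round elimination bounds on regular trees. The conclusion is an actual \local algorithm with private randomness, so the lifted bound need not come from an indistinguishability argument.

\subsection{Our Method in a Nutshell}

\subparagraph*{Lower Bound.} The \local algorithm is easy to describe. We fix a large random \emph{background} graph $\Gamma$. The nodes of $P$ choose random names outside $\Gamma$. Each node $v$ evaluates the circuit on $\Gamma$ together with its own neighborhood, and reads off its own output. We show that it obtains the same answer as on $\Gamma$ together with all of $P$. The answers of different nodes then fit together.

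To see this, we sort the edges of $P$ into layers by their distance from $v$ and track the layers on which each gate depends. The background holds many copies of every run of consecutive layers. A run that is cut off from the rest of $P$ cannot be told from its copies, and a shallow circuit is insensitive to almost all of them. It follows that no gate depends on more than a constant number of separate runs. We deduce that the number of relevant layers grows by only a constant factor from one level of the circuit to the next.

\subparagraph*{Upper Bound.} The algorithm of \cite{GLMPU23} merges many partial solutions by taking minimums. We merge them by voting. Deleting each edge with probability $1/20$ leaves trees of diameter $O(\log n)$, and these can be rooted quickly. We do this $O(\log n)$ times and give every edge the direction that it received most often. The vote counts are rigid enough to yield an independent set whose removal leaves shallow rooted trees. That set takes one color and the trees take two. For minor-free graphs, we combine voting with an induction on the excluded clique.

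\subsection{Further Related Work}

\subparagraph*{\pram Coloring.} Rooted forests can be $3$-colored in $O(\log^*n)$ time \cite{CV86,GPS88}, so Theorem~\ref{thm:main} separates them from unrooted ones. The standard method for an unrooted forest roots it by an Euler tour in $O(\log n)$ time \cite{TV85}. The random bipartition of \cite{GGJ20}, combined with the connectivity algorithm of \cite{LTZ20}, gives four colors, and hence an MIS, in $O(\log\log n)$ time with superlinear work. Planar graphs can be $5$-colored in $O(\log n\log^*n)$ time with linear work \cite{HCD89}. Theorem~\ref{thm:minor} is exponentially faster but uses more colors and more work. The lower bounds of \cite{GPS88} concern $2$-coloring lists and MIS in general graphs. For recent \mpc results on coloring graphs of bounded arboricity, see \cite{GG25,MPS26}.

\subparagraph*{Circuit Lower Bounds.} Our lifting proof builds on Rossman's method for the clique problem \cite{Ros08}. From it we take the ideas of planting a pattern in a random background, bounding the probability that a gate is sensitive to parts of the pattern, and reducing the fan-in. Depth lower bounds for small-distance connectivity appear in \cite{BIP98,Ros14,COST16}. They concern a decision problem, whereas a coloring algorithm is free to choose among many answers. Anderson et al.\ \cite{AMSS12} derive polylogarithmic locality from constant depth for isomorphism-invariant queries. Symmetry-breaking algorithms are not invariant, and we need the much smaller radius $2^{O(d)}$.

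\subsection{Outline}

Section~\ref{sec:lift} proves Theorem~\ref{thm:lift} from a lemma whose proof is deferred to Section~\ref{sec:hiding}. Section~\ref{sec:lower} derives the lower bounds. Section~\ref{sec:vote} colors forests with $n\poly(\log n)$ work, and Section~\ref{sec:work} makes the work linear. Section~\ref{sec:minor} treats minor-free graphs.

\section{Preliminaries and Notation}

We write $[k]=\{1,\dots,k\}$, and $[0]=\emptyset$. We assume throughout that $n$ is large. With high probability (w.h.p.) means with probability $1-n^{-C}$ for any desired constant $C$.

Circuits consist of AND, OR and NOT gates, and NOT gates do not count towards the depth. A circuit for a labeling problem on node set $[n]$ has output gates for the label of each node $a$, and for the label that $a$ gives to each possible edge $ab$. A randomized circuit is a distribution over circuits.

In a randomized $r$-round \local algorithm, the nodes draw independent uniform names from a finite set. The output of a node is an isomorphism-invariant function of its $r$-hop neighborhood and the names in it. Such an algorithm can be run on any locally finite graph.

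We use five known results.

\begin{fact}[\cite{SV84}]\label{fact:sim}
A \crcw \pram with $n^{O(1)}$ processors, $O(\log n)$-bit words and running time $T\le\log n$ is simulated by a circuit of size $n^{O(1)}$ and depth $O(T)$.
\end{fact}

Arbitrary operations on $O(1)$ words are covered, because they are tables of polynomial size.

\begin{fact}[Iterated switching lemma \cite{Has86,LMN93}]\label{fact:switch}
There is a constant $c_1$ with the following property. Let $F$ be computed by a circuit of depth at most $D\ge1$ with at most $S\ge D$ wires. Let $0<\eta\le1/2$, $s=c_1\log(S/\eta)$ and $p=s^{-D}$. Independently leave each variable free with probability $p$, and otherwise give it a uniform value. With probability at least $1-\eta$, the restricted function has a decision tree of depth at most $s$.
\end{fact}

\begin{fact}[\cite{Bol81}]\label{fact:girth}
There is a constant $c_0$ such that, for all $D\ge3$, there are finite $D$-regular graphs of arbitrarily large girth in which every independent set contains at most a $c_0\ln D/D$ fraction of the nodes.
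\end{fact}

\begin{fact}[\cite{LTZ20}]\label{fact:cc}
Let a graph have $n$ nodes, $m$ edges and components of diameter at most $D$. With probability at least $3/4$, a \crcw \pram with $O(n+m)$ processors labels every node by a representative node of its component in $O(\log D+\log\log n)$ time.
\end{fact}

\begin{fact}[Approximate compaction \cite{MV91,GMV91}]\label{fact:compact}
Let $\sqrt n\le B\le M=O(n)$. Given an array of length $M$ with at most $B$ marked cells, a \crcw \pram moves the marked cells into an array of length $O(B)$ in $O(\log^*n)$ time and $O(M)$ work, w.h.p.
\end{fact}

\section{From Circuits to \local Algorithms}\label{sec:lift}

This section proves Theorem~\ref{thm:lift}. We fix a deterministic circuit for now and return to its randomness at the end. Replace every gate by a tree of gates of fan-in at most $\lceil\sqrt n\rceil$. The new circuit has at most $n^{c+1}$ gates and wires, and its depth is at most $d'=2cd$. Set
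\[
t=6(c+3),\qquad K=3t^{4c},\qquad k=K^d,\qquad N=\lceil n^{3/4}\rceil .
\]
Then $t^{2d'}+2\le k\le\sqrt{\log n}$ and $d'=O(\log\log n)$. Let $m\le n^{1/10}$ be the number of nodes of $P$.

\subsection{Layers and Background}

\begin{definition}[Layers]
Let $v\in V(P)$. If the endpoint of an edge that is nearer to $v$ has distance $i\le\infty$ from $v$, the edge belongs to \emph{layer} $\min\{i+1,k\}$ of $v$. For $B\subseteq[k]$, let $P_{v,B}$ be the graph formed by the edges whose layer lies in $B$.
\end{definition}

Two edges whose layers differ by at least $2$ have no common endpoint.

\begin{definition}[Slots and background]
For each $v\in V(P)$ and each nonempty interval $I\subseteq[k]$, take $N$ copies of $P_{v,I}$, called the \emph{slots of type $(v,I)$}. Embed the disjoint union of $P$ and all slots into $[n]$ by a uniformly random injection, and let $\alpha$ be its restriction to $V(P)$. Give each slot one independent uniform bit for each of its layers. The \emph{background} $\Gamma$ is the graph on $[n]$ formed by the embedded slot layers whose bit is $1$. For $B\subseteq[k]$, let
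\[
G_v(B)=\Gamma\cup\alpha(P_{v,B}).
\]
\end{definition}

The injection exists, since it uses at most $m+m^2k^2N\le n/2$ nodes. The graph $G_v([k])=\Gamma\cup\alpha(P)$ does not depend on $v$. It is a disjoint union of $P$ and subgraphs of $P$, so it belongs to $\mathcal G$.

For a Boolean function $f$ of graphs, let $\Rel_v(f)$ be the set of layers on which $B\mapsto f(G_v(B))$ depends. That is, $j\in\Rel_v(f)$ if two sets that differ only in $j$ give different values. The following lemma is proved in Section~\ref{sec:hiding}.

\begin{lemma}[Hiding]\label{lem:hiding}
Let $v\in V(P)$, and let $I_1,\dots,I_u\subseteq[k]$ be nonempty intervals at pairwise distance at least $2$. Let $Y\subseteq V(P)$ contain no node of any $P_{v,I_i}$. Condition on the values of $\alpha$ on $Y$, and then fix a function $f$ computed by a circuit of depth at most $d'$ with at most $n^{c+1}$ wires. The probability that the function
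\[
B\mapsto f(G_v(B)),\qquad B\subseteq I_1\cup\dots\cup I_u,
\]
depends on some layer of every $I_i$ is at most $n^{-\frac23\min\{u,t\}}$.
\end{lemma}

\subsection{Every Gate Depends on Few Layers}

\begin{lemma}\label{lem:few}
With probability at least $1-1/n$, we have $|\Rel_v(g)|\le t^{2d'}$ for every $v\in V(P)$ and every gate $g$.
\end{lemma}

\begin{proof}
A \emph{subgate} of an OR gate is the OR of at most $t$ of its inputs, and similarly for AND gates. By the bound on the fan-in, there are $O(n^{c+1+t/2})$ subgates.

Fix a subgate $g'$, a node $v$, and a set $A\subseteq[k]$ with at least $t$ maximal intervals. If $\Rel_v(g')=A$, then $B\mapsto g'(G_v(B))$ still depends on every layer of $A$ when we restrict it to $B\subseteq A$. By Lemma~\ref{lem:hiding} with $Y=\emptyset$, this has probability at most $n^{-2t/3}$. A union bound over $g'$, $v$ and $A$ gives
\[
O(n^{c+1+t/2})\cdot m\cdot2^k\cdot n^{-2t/3}\le1/n .
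\]
So assume that every set $\Rel_v(g')$ has fewer than $t$ maximal intervals.

We show by induction that a gate at depth $i$ has at most $t^{2i}$ relevant layers. An entry of the adjacency matrix has at most one, and negation changes nothing. Let $g$ be an OR gate whose inputs have at most $\sigma\ge1$ relevant layers each. The case of an AND gate is dual.

For $j\in\Rel_v(g)$, choose $B$ and $B'$ that differ only in $j$ and satisfy $g(G_v(B))=0$ and $g(G_v(B'))=1$. All inputs of $g$ are $0$ at $B$, and some input $w_j$ is $1$ at $B'$. Hence $j$ is relevant to \emph{every} subgate of $g$ that includes $w_j$.

Suppose that $|\Rel_v(g)|>t^2\sigma$. Then we can choose $j_1<\dots<j_t$ in $\Rel_v(g)$ with consecutive differences at least $t\sigma$. Let $g'=w_{j_1}\vee\dots\vee w_{j_t}$. The set $\Rel_v(g')$ contains $j_1,\dots,j_t$ and has at most $t\sigma$ elements. An interval containing two of the $j_i$ would have more than $t\sigma$ elements. Thus $\Rel_v(g')$ has at least $t$ maximal intervals, a contradiction.
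\end{proof}

\subsection{Outputs Are Local}

The \emph{output gates of $v$} are those for the label of $\alpha(v)$ and for the labels that $\alpha(v)$ gives to its edges in $\alpha(P)$.

\begin{lemma}\label{lem:local}
With probability at least $1-n^{-2/5}$, we have $o(G_v([k]))=o(G_v([k-1]))$ for every $v\in V(P)$ and every output gate $o$ of $v$.
\end{lemma}

\begin{proof}
Fix $v$, one of its output bits, an index $2\le j\le k$, and a nonempty interval $I\subseteq\{j+1,\dots,k\}$. Let $Y$ consist of the nodes within distance $j-1$ of $v$. It contains $v$, its neighbors and all nodes of $P_{v,[j-1]}$, and it contains no node of $P_{v,I}$. The values of $\alpha$ on $Y$ therefore determine both the gate $o$ and the function $f(G)=o(G\cup\alpha(P_{v,[j-1]}))$. By Lemma~\ref{lem:hiding} with $u=1$,
\begin{equation}\label{eq:far}
o\big(G_v([j-1]\cup I)\big)=o\big(G_v([j-1])\big),
\end{equation}
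except with probability $n^{-2/3}$. There are at most $m^2k^3c\log n=n^{1/5+o(1)}$ choices. So, with probability at least $1-n^{-2/5}$, all these equations hold and so does the conclusion of Lemma~\ref{lem:few}.

Now take an output gate $o$ of $v$, and abbreviate $o(G_v(B))$ by $o(B)$. As $k-1>t^{2d'}$, some $j\in\{2,\dots,k\}$ is not relevant to $o$. Hence
\[
o([k])=o([k]\setminus\{j\})=o([j-1])=o([k-1]\setminus\{j\})=o([k-1]).
\]
The two outer equalities hold because $j$ is not relevant. The two inner ones are instances of \eqref{eq:far} or trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Sample the circuit, the positions of the slots and their bits, and make them known to all nodes. Each node of $P$ draws an independent uniform name among the at least $n/2$ elements of $[n]$ outside the slots. The names are distinct except with probability $m^2/n$. Conditioned on being distinct, they are distributed as $\alpha$.

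Node $v$ collects its layers $1,\dots,k-1$, which lie in its $k$-hop neighborhood. It evaluates the circuit on $G_v([k-1])$ and returns the values of its output gates. If the conclusion of Lemma~\ref{lem:local} holds, all nodes return the output of the circuit on the single graph $\Gamma\cup\alpha(P)\in\mathcal G$. That output is valid with probability at least $1-\eps$, and then its restriction to $\alpha(P)$ is valid.

The total failure probability is at most $\eps+n^{-2/5}+m^2/n\le\eps+n^{-1/3}$. Some fixed choice of the circuit, the slots and their bits does at least this well. With that choice, the names are the only randomness.
\end{proof}

\section{Lower Bounds for Coloring, MIS, and Matching}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(b). Suppose that a \pram solves one of the problems in time $1\le T\le\log n'$ on forests with $n'$ nodes, and let $n=\lfloor\sqrt{n'}\rfloor$.

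We first obtain a circuit for forests on $[n]$. Form an edge list with one entry for each pair $\{a,b\}\subseteq[n]$. If $ab$ is an edge, the entry is $ab$. Otherwise it is an edge between two extra nodes reserved for this pair. The list describes a forest on $n^2\le n'$ nodes, which we pad with isolated nodes. Each entry depends on one bit of the adjacency matrix, so Fact~\ref{fact:sim} gives a circuit of depth $O(T)$. Solutions can be verified in constant depth. Running $O(\log n)$ copies and selecting the first valid output lowers the error to $1/n$.

Theorem~\ref{thm:lift} now gives a number $r=2^{O(T)}$ with the following property, unless $r>\sqrt{\log n}$:
\begin{equation}\label{eq:star}
\parbox{0.85\textwidth}{for every tree $P$ with at most $n^{1/10}$ nodes, some $r$-round algorithm solves the problem on $P$ with failure probability at most $\eps=2n^{-1/3}$.}
\end{equation}

It remains to construct trees that refute \eqref{eq:star} for small $r$. We take an infinite tree $\mathbb T$ of maximum degree $\Delta$ and let $P$ be the ball of radius $r+3$ around a node $v$. It has at most $\Delta^{r+4}$ nodes. Within distance $2$ of $v$, the algorithm behaves identically on $P$ and $\mathbb T$, so we may analyze it on $\mathbb T$.

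\subsection{Coloring}

The next lemma is Linial's high-girth argument \cite{Lin92}.

\begin{lemma}\label{lem:density}
Let $D\ge3$, and attach a copy of the same locally finite rooted tree to every node of the $D$-regular tree. Suppose that an $r$-round algorithm selects a node of the regular tree with probability $x$, and both endpoints of one of its edges with probability at most $\eps$. Then $x\le c_0\ln D/D+D\eps$.
\end{lemma}

\begin{proof}
Take a graph from Fact~\ref{fact:girth} of girth larger than $2r+3$, attach the same rooted trees, and run the algorithm. The probabilities at nodes and edges are unchanged. The selected nodes of the regular graph that have no selected neighbor in it form an independent set. Its expected density is at least $x-D\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b): Coloring]
Choose $D=\Theta(q^2)$ with $D\geq q$ and $c_0\ln D/D\le1/(2q)$, and let $\mathbb T$ be the $D$-regular tree. Suppose that $r\le\sqrt{\log n}$ and $D^{r+4}\le n^{1/10}$. By \eqref{eq:star}, node $v$ takes some color with probability at least $(1-\eps)/q$. Lemma~\ref{lem:density}, applied to this color, gives $(1-\eps)/q\le1/(2q)+D\eps$. This is false, because $D\eps=o(n^{-1/10})$ and $q\le n^{1/10}$. Hence $r+4=\Omega(\min\{\log_qn,\sqrt{\log n}\})$, which gives $T=\Omega(\log\log_qn)$.
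\end{proof}

\subsection{MIS and Maximal Matching}

We use a version of the cluster trees of \cite{KMW16}. The edges between nodes with equal addresses follow Balliu, Ghaffari, Kuhn and Olivetti \cite{BGKO22}, who introduced them to handle MIS on trees. We give a full proof, since we need the bound on one fixed tree.

Let $L=r+1$, and choose an integer $\beta=\Theta(L^3)$ such that
\[
2c_0(L+1)^2\ln\beta/\beta\le1/4\qquad\text{and}\qquad2(L+1)/\beta\le1/4 .
\]
Every node of $\mathbb T$ has an \emph{address}, which is a finite sequence over $[L+1]$. We grow $\mathbb T$ from a node $v$ with the empty address by these rules.
\begin{itemize}
\item A node with the empty address has $2\beta^j$ neighbors with address $(j+1)$, for each $0\le j\le L$.
\item Consider a node whose address $a$ ends in $i$. It has $\beta^i$ neighbors with address $a$, and $\beta^i$ neighbors whose address is $a$ without its last entry. For each $0\le j\le L$ with $j\ne i$, it has $2\beta^j$ neighbors whose address is $a$ followed by $j+1$.
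\end{itemize}
If one occurring address asks for neighbors with another, then the converse also holds, so the tree exists. Two edges with the same ordered pair of addresses are related by an automorphism. The maximum degree is $\Delta\le6\beta^{L+1}$.

\begin{lemma}\label{lem:views}
Node $v$ and a neighbor with address $(1)$ have isomorphic $r$-hop neighborhoods.
\end{lemma}

\begin{proof}
We use color refinement. Let $\chi_0$ be constant, and let $\chi_{\rho+1}(x)$ consist of $\chi_\rho(x)$ and the multiset of the values of $\chi_\rho$ at the neighbors of $x$. In a tree, $\chi_r(x)$ determines the $r$-hop neighborhood of $x$ up to isomorphism.

Let $\tail_\rho(a)$ be obtained from $a$ by deleting the longest prefix whose entries are all at most $L-\rho$. We claim that for $0\le\rho\le r$, the value of $\chi_\rho$ at a node with address $a$ depends only on $\tail_\rho(a)$. The lemma follows, because $\tail_r((1))$ is empty.

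The claim is trivial for $\rho=0$. For the inductive step, note that $w=\tail_{\rho+1}(a)$ determines $\tail_\rho(a)$. It suffices to show that $w$ also determines the multiset of the values of $\tail_\rho$ at the neighbors.

Suppose first that $w$ is nonempty, and write $a=bw$. The multiplicities in the rules depend only on the last entry of $w$. Each neighbor has an address $bw'$, where $w'$ is $w$, or $w$ shortened or extended by one entry. Since $\tail_\rho(bw')=\tail_\rho(w')$, the prefix $b$ plays no role.

Suppose now that $w$ is empty, so all entries of $a$ are less than $L-\rho$. For each $j$ with $L-\rho\le j\le L$, there are $2\beta^j$ neighbors whose address is $a$ followed by $j+1$, and their value of $\tail_\rho$ is $(j+1)$. The other neighbors have only entries at most $L-\rho$, so their value is empty. Their number is $\sum_{0\le j<L-\rho}2\beta^j$, whatever $a$ is.
\end{proof}

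\begin{proof}[Proof of Theorem~\ref{thm:main}(b): MIS and matching]
Suppose that $r\le(\log n)^{1/3}$. Then $\Delta^{r+4}=2^{O(r^2\log r)}\le n^{1/10}$, so \eqref{eq:star} applies, and $\Delta^2\eps=o(1)$. We derive a contradiction, which shows that $T=\Omega(\log\log n)$.

\emph{MIS.} By Lemma~\ref{lem:views}, node $v$ and one of its neighbors are selected with the same probability. This probability is at most $(1+\eps)/2$. A neighbor with address $(j+1)$ lies in a $\beta^{j+1}$-regular subtree of nodes with that address, and all these nodes have the same rooted tree attached. By Lemma~\ref{lem:density}, some neighbor of $v$ is selected with probability at most
\[
\sum_{j=0}^L2\beta^j\left(\frac{c_0(j+1)\ln\beta}{\beta^{j+1}}+\beta^{j+1}\eps\right)\le\frac14+o(1).
\]
Thus $v$ is neither selected nor dominated with probability at least $1/4-o(1)>\eps$.

\emph{Matching.} Each node marks the incident edges that it declares to be in the matching. By Lemma~\ref{lem:views} and maximality, $v$ marks an edge with probability at least $(1-\eps)/2$. A neighbor $x$ with address $(j+1)$ has $\beta^{j+1}$ symmetric edges to nodes with the empty address. It marks at most one of them, except with probability $\eps$. So it marks $xv$ with probability at most $\beta^{-j-1}+\eps$. In a valid output, both endpoints of an edge agree on its mark. Hence $v$ marks an edge with probability at most $2(L+1)/\beta+(\Delta+1)\eps\le1/4+o(1)$, a contradiction.
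\end{proof}

\section{Coloring Forests by Voting}\label{sec:vote}

We turn to the upper bounds and first allow a polylogarithmic overhead in work.

\begin{lemma}\label{lem:core}
A $3$-coloring of an $n$-node forest $F$, and an orientation of $F$ with outdegree at most $2$, can be computed w.h.p.\ in $O(\log\log n)$ time with $n\poly(\log n)$ processors.
\end{lemma}

For a constant $C$, nodes can test in $O(1)$ time whether they have at most $C$ edges of a given kind, and list these edges if so. The edges write themselves into a cell of their endpoint, and the losers repeat this $C$ more times.

\subsection{Rooting Shallow Forests}

\begin{lemma}\label{lem:root}
Given $D=O(\log n)$ and a forest $H$ whose components have diameter at most $D$, an orientation of $H$ with outdegree at most $1$ can be computed w.h.p.\ in $O(\log\log n)$ time with $n\poly(\log n)$ processors.
\end{lemma}

\begin{proof}
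Make $\Theta(D\log n)$ copies of $H$, and delete each edge of each copy independently with probability $1/(2D)$. Apply Fact~\ref{fact:cc} to the disjoint union of $H$ and the copies. Consider an edge $e$, and let $z$ be the representative of its component in $H$.

If exactly one endpoint of $e$ is connected to $z$ in some copy, then it is the endpoint nearer to $z$. We orient $e$ towards it. This happens in a given copy if $e$ is deleted and the path from its nearer endpoint to $z$ survives, which has probability at least $1/(4D)$. So, w.h.p., it happens in some copy for every edge $e$ and every node $z$ of its component.

The procedure thus succeeds with probability at least $1/2$. We can check in $O(1)$ time that all edges are oriented and all outdegrees are at most $1$. We run $O(\log n)$ attempts in parallel, stop them at the time bound, and keep one that passes.
\end{proof}

\subsection{Counting Votes}

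Take $R=\Theta(\log n)$ independent samples of $F$, each obtained by deleting every edge with probability $1/20$. A forest has at most $n^2$ paths. Hence, w.h.p., all components of all samples have diameter $O(\log n)$. Also w.h.p., every edge survives in at least $0.9R$ samples.

Orient all samples by Lemma~\ref{lem:root}. Let $\varphi(x,y)$ be the fraction of samples that contain $xy$ and orient it from $x$ to $y$. These fractions take $O(\log R)$ time to compute. For every node $x$ and every edge $xy$,
\begin{equation}\label{eq:votes}
\sum_{z\in N(x)}\varphi(x,z)\le1\qquad\text{and}\qquad\varphi(x,y)+\varphi(y,x)\ge0.9 .
\end{equation}
Orient each edge of $F$ in the direction with more votes, breaking ties arbitrarily. If $x\to y$, then $\varphi(x,y)\ge0.45$. All outdegrees are therefore at most $2$.

Call a node a \emph{fork} if its outdegree is $2$. Let $F'$ be $F$ without the forks, and call a node of $F'$ \emph{blocked} if it is adjacent to a fork.

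\begin{lemma}\label{lem:forks}
The forks form an independent set. If $x\to y\to z$ is a directed path in $F'$, then $x$ and $y$ are not both blocked.
\end{lemma}

\begin{proof}
If $p$ is a fork and $p\to x$, then $\varphi(p,x)\le0.55$, so $\varphi(x,p)\ge0.35$. If $x$ were a fork as well, its votes would sum to at least $0.35+2\cdot0.45>1$. This proves the first statement.

For the second, suppose that $x$ and $y$ are adjacent to forks $p$ and $p'$. The only outgoing edges of $x$ and $y$ lie on the path, so $p\to x$ and $p'\to y$. From $\varphi(x,p)\ge0.35$ we get $\varphi(x,y)\le0.65$, and hence $\varphi(y,x)\ge0.25$. But then
\[
\varphi(y,x)+\varphi(y,p')+\varphi(y,z)\ge0.25+0.35+0.45>1,
\]
which contradicts \eqref{eq:votes}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Every node of $F'$ has at most one out-neighbor in $F'$, its \emph{parent}. Each node of $F'$ flips a fair coin. Let $S$ consist of the forks and of the unblocked nodes that flip heads and have a parent that flips tails. By construction and Lemma~\ref{lem:forks}, the set $S$ is independent.

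Split a directed path of $F'$ into disjoint triples of consecutive nodes. In each triple, one of the first two nodes is unblocked. It joins $S$ with probability $1/4$, and this depends only on coins inside the triple. A directed path in $F'$ is determined by its start and its length. Hence, w.h.p., all directed paths in $F-S$ have length $O(\log n)$.

Thus $F-S$ is a rooted forest of depth $O(\log n)$. Pointer jumping finds all depths in $O(\log\log n)$ time. We color $F-S$ by the parity of the depth and give $S$ the third color.
\end{proof}

\section{Coloring, MIS, and Matching with Optimal Work}\label{sec:work}

The following reduction is the one used in \cite{GLMPU23}.

\begin{lemma}\label{lem:mismm}
Given an $O(1)$-coloring of a graph and an orientation with outdegree $O(1)$, an MIS and a maximal matching can be computed in $O(1)$ time and linear work.
\end{lemma}

\begin{proof}
For the MIS, go through the colors and add each node of the current color that has no neighbor in the set.

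For the matching, go through all pairs consisting of a color and an index $i$. Each unmatched node of that color proposes to its $i$-th out-neighbor, if this neighbor exists and is unmatched. Each recipient accepts the winner of a concurrent write. No node both proposes and receives, since the coloring is proper. Once an edge has had its turn, one of its endpoints is matched.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
As in \cite{GLMPU23}, we first shrink the forest. In one iteration, every node of degree at most $2$ flips a coin. It is removed if it flips heads and all its neighbors of degree at most $2$ flip tails. The removed nodes form an independent set. We orient their remaining edges away from them.

At least half of the nodes of a forest have degree at most $2$, and each of these is removed with probability at least $1/8$. Each coin affects at most three nodes. By the bounded differences inequality, an iteration on at least $\sqrt n$ nodes removes a $1/20$ fraction w.h.p. So during the first $O(\log\log n)$ iterations, at most $n_i=0.95^in$ nodes and edges remain after iteration $i$.

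Let $\lambda$ be a constant such that Lemma~\ref{lem:core} uses $O(n\log^\lambda n)$ work. We stop when $n_i\le n/\log^\lambda n$, which takes $O(\log\log n)$ iterations. Until $n_i\le n/\log\log n$, we compact and renumber the arrays after each iteration, using Fact~\ref{fact:compact}. This takes $O(\log\log\log n\cdot\log^*n)$ time and $O(\sum_in_i)=O(n)$ work. The later iterations use arrays of length $O(n/\log\log n)$, so they take $O(n)$ work without compaction.

We compact once more and apply Lemma~\ref{lem:core} to the remaining forest. Then we undo the iterations in reverse order. A returning node has at most two colored neighbors and no neighbor that returns with it, so it can pick a free color. We now have a $3$-coloring and an orientation with outdegree at most $2$. Lemma~\ref{lem:mismm} completes the proof.
\end{proof}

\section{Minor-Free Graphs}\label{sec:minor}

\subparagraph*{High Level Overview.} Voting reduces the orientation problem to clusters of small radius. In such a cluster we can afford a breadth-first search. We then use the classical observation that a search level excludes a smaller clique minor than the graph does. Edges between consecutive levels require a second recursive call.

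The first lemma is a discrete version of the clustering of Miller, Peng and Xu \cite{MPX13}.

\begin{lemma}\label{lem:mpx}
With $n^{O(1)}$ processors and in $O(\log\log n)$ time w.h.p., we can partition any graph into clusters such that each edge lies inside a cluster with probability at least $3/4$. Each cluster has a center and contains a shortest path from each of its nodes to the center. Each node learns its distance from its center.
\end{lemma}

\begin{proof}
Every node $z$ draws $X_z$ with $\Pr[X_z=j]=\frac14(\frac34)^j$ for $j\ge0$. Node $v$ chooses the center $z$ that minimizes $\operatorname{dist}(v,z)-3X_z$, with ties going to the smallest $z$. The next node on a shortest path from $v$ to $z$ then also chooses $z$.

Fix $v$, and consider the map on outcomes that adds $1$ to $X_z$ for the center $z$ of $v$. After this change, $z$ wins at $v$ by a margin of at least $3$. The map is therefore injective, and it multiplies probabilities by $3/4$. So the margin at $v$ is at least $3$ with probability at least $3/4$. In that case all neighbors of $v$ choose the same center.

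W.h.p., all $X_z$ are $O(\log n)$, so only distances up to $O(\log n)$ matter. These are found by $O(\log\log n)$ rounds of Boolean matrix products. Such products, and minimums, take $O(1)$ time with polynomially many processors.
\end{proof}

\begin{lemma}\label{lem:orient}
For every $h\ge2$ there is a constant $C_h$ such that a $K_h$-minor-free graph can be oriented with outdegree at most $C_h$ in $O(\log\log n)$ time with $n^{O(1)}$ processors, w.h.p.
\end{lemma}

\begin{proof}
For $h=2$ there are no edges, and $C_2=0$. Let $h\ge3$ and $C=C_{h-1}$. We first orient the edges inside one cluster of Lemma~\ref{lem:mpx}. Let $V_i$ be the set of its nodes at distance $i$ from the center. Each $x\in V_{i+1}$ chooses a neighbor $p(x)\in V_i$ as its parent. For $i\ge1$, the set $V_{<i}=V_0\cup\dots\cup V_{i-1}$ is connected, and every node of $V_i$ has a neighbor in it.

For $i\ge1$, define a graph $M_i$ on $V_i$. Two distinct nodes are adjacent in $M_i$ if they are adjacent in the input, or if a child of one is adjacent to the other. This graph is a minor of the subgraph induced by $V_i\cup V_{i+1}$. A $K_{h-1}$ minor in $M_i$, together with $V_{<i}$, would give a $K_h$ minor in the input. So we can orient all $M_i$ recursively with outdegree at most $C$. We now treat the edges of the cluster as follows.
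\begin{enumerate}
\item A parent edge points to the parent.
\item An edge inside $V_i$ is oriented as in $M_i$.
\item Any other edge has the form $xy$ with $x\in V_{i+1}$, $y\in V_i\setminus\{p(x)\}$ and $i\ge1$. If $p(x)\to y$ in $M_i$, we orient it from $x$ to $y$. Otherwise we put it into a graph $Q_{p(x)}$.
\end{enumerate}
So far, every node has at most $1+2C$ outgoing edges.

For $p\in V_i$, each node of $Q_p$ is either a child of $p$ or a node $y\in V_i$ with $y\to p$ in $M_i$. The connected set $V_{<i}\cup\{p\}$ contains none of these nodes and is adjacent to all of them. Hence $Q_p$ is $K_{h-1}$-minor-free, and we orient it recursively. A node belongs to at most $C+1$ of the graphs $Q_p$: one as a child, and one for each of its outgoing edges in $M_i$. All edges of the cluster are now oriented with outdegree at most $C^2+3C+1$.

We do this in parallel for all clusters of $\Theta(\log n)$ independent partitions. W.h.p., each edge lies inside a cluster in at least two thirds of them. One of its directions is then used in at least a third of the partitions, and we choose such a direction. The outdegree is at most $C_h=3(C^2+3C+1)$.

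The recursion has constant depth. Each call makes two successive batches of polynomially many parallel calls, on graphs with at most $n$ nodes. The bounds on time, processors and failure probability follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
Apply Lemma~\ref{lem:orient} and split the edges into $C_h$ graphs of outdegree at most $1$. Each of them can be $3$-colored in $O(\log^*n)$ time \cite{CV86,GPS88}. The tuples of colors form a proper coloring with $3^{C_h}$ colors. Lemma~\ref{lem:mismm} gives the MIS and the matching. Forests are $K_3$-minor-free, so the lower bound applies.
\end{proof}

\section{The Hiding Lemma}\label{sec:hiding}

It remains to prove Lemma~\ref{lem:hiding}. We use the parameters of Section~\ref{sec:lift}, and we let $\mathcal E$ be the event in the lemma. We first show that the planted parts of $P$ behave like randomly chosen slots. We then show that a shallow decision tree depends on very few tuples of slots.

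\subsection{Planted Intervals Are Random Slots}

The graphs $P_{v,I_1},\dots,P_{v,I_u}$ are node-disjoint from each other and from $Y$. Regard $P_{v,I_i}$ as one more slot of type $(v,I_i)$, the \emph{planted} slot, and give it uniform bits too. These bits will be overwritten by $B$. There are now $N+1$ slots of each of these $u$ types.

Permuting the slots of one such type preserves the distribution of the random injection, and it does not move $Y$. We may therefore generate the experiment in the following order.
\begin{enumerate}
\item Choose the positions of all slots. We condition on these from now on.
\item Choose the vector $z$ of all slot bits uniformly.
\item Independently of $z$, choose the planted slot of each type $(v,I_i)$ uniformly among the $N+1$ slots of that type. Let $X$ be the set of the $u$ planted slots.
\end{enumerate}

After the first step, each entry of the adjacency matrix is either $0$ or a slot bit. So $f$ becomes a function $F$ of the slot bits, computed by a circuit of no larger size and depth.

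Call a set $X'$ \emph{admissible} if it has one slot of each type $(v,I_1),\dots,(v,I_u)$ and no other slots. Call it \emph{influential} for $z$ if $F$ depends on some bit of every slot in $X'$ when all bits outside $X'$ are fixed as in $z$. Then $\mathcal E$ is the event that $X$ is influential for $z$. The slots of an admissible set have at most $k$ bits in total, because the intervals are disjoint.

\subsection{Few Sets Are Influential}

Apply Fact~\ref{fact:switch} to $F$ with $D=d'$, $S=n^{c+1}$ and $\eta=n^{-t}$. This gives $s=O(\log n)$ and $p=s^{-d'}$. Declare each bit \emph{free} with probability $p$, independently of everything else, and let $\rho$ be the restriction that fixes the other bits as in $z$. A set of slots is free if all its bits are.

\begin{claim}\label{claim:count}
Fix $z$ and $\rho$, and suppose that $F|_\rho$ has a decision tree of depth at most $s$. Then at most $(2^ks)^u$ admissible sets are both free and influential for $z$.
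\end{claim}

\begin{proof}
Let $X'$ be such a set, and let $X''\subsetneq X'$. For an assignment $y$ to the bits of $X''$, consider the path that the tree follows on $z$ overwritten by $y$.

For some $y$, this path queries a slot of $X'\setminus X''$. Otherwise, for every $y$, changing the bits of $X'\setminus X''$ would leave the path unchanged. All bits of $X'$ are free, so the tree computes $F$ on these inputs. Then $F$ would not depend on $X'\setminus X''$, contrary to $X'$ being influential.

We can thus build $X'$ from the empty set in $u$ steps, adding one slot at a time. A step is specified by the assignment $y$, for which there are at most $2^k$ choices, and by a position on the path, for which there are at most $s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hiding}]
The event $\mathcal E$ is determined by $z$ and $X$. Given these, $X$ is free with probability at least $p^k$. On the other hand, $X$ is uniform among $(N+1)^u$ admissible sets and is independent of $(z,\rho)$. Fact~\ref{fact:switch} and Claim~\ref{claim:count} therefore give
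\[
p^k\Pr[\mathcal E]\le\Pr[X\text{ is free and influential for }z]\le n^{-t}+\left(\frac{2^ks}{N}\right)^u .
\]
Since $k\le\sqrt{\log n}$ and $d'=O(\log\log n)$, we have
\[
p^{-k}=2^{O(\sqrt{\log n}\,(\log\log n)^2)}=n^{o(1)}\qquad\text{and}\qquad\frac{2^ks}{N}\le n^{-0.7}.
\]
Hence $\Pr[\mathcal E]\le n^{o(1)}\big(n^{-t}+n^{-0.7u}\big)\le n^{-\frac23\min\{u,t\}}$.
\end{proof}

\begin{thebibliography}{GLMPU23}

\bibitem[AMSS12]{AMSS12}
M.~Anderson, D.~van Melkebeek, N.~Schweikardt, and L.~Segoufin. Locality from circuit lower bounds. \emph{SIAM J. Comput.}, 41(6), 2012.

\bibitem[BBF+22]{BBF22}
A.~Balliu, S.~Brandt, M.~Fischer, R.~Latypov, Y.~Maus, D.~Olivetti, and J.~Uitto. Exponential speedup over locality in MPC with optimal memory. In \emph{DISC}, 2022. arXiv:2208.09453.

\bibitem[BGKO22]{BGKO22}
A.~Balliu, M.~Ghaffari, F.~Kuhn, and D.~Olivetti. Node and edge averaged complexities of local graph problems. In \emph{PODC}, 2022.

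\bibitem[BIP98]{BIP98}
P.~Beame, R.~Impagliazzo, and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity}, 7, 1998.

\bibitem[Bol81]{Bol81}
B.~Bollob\'as. The independence ratio of regular graphs. \emph{Proc. Amer. Math. Soc.}, 83(2), 1981.

\bibitem[CDP21]{CDP21}
A.~Czumaj, P.~Davies, and M.~Parter. Component stability in low-space massively parallel computation. In \emph{PODC}, 2021. arXiv:2106.01880.

\bibitem[COST16]{COST16}
X.~Chen, I.~C. Oliveira, R.~A. Servedio, and L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. In \emph{STOC}, 2016.

\bibitem[CV86]{CV86}
R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control}, 70(1), 1986.

\bibitem[GG25]{GG25}
M.~Ghaffari and C.~Grunau. Density-dependent graph orientation and coloring in scalable MPC. In \emph{PODC}, 2025. arXiv:2603.10639.

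\bibitem[GGJ20]{GGJ20}
M.~Ghaffari, C.~Grunau, and C.~Jin. Improved MPC algorithms for MIS, matching, and coloring on trees and beyond. In \emph{DISC}, 2020. arXiv:2002.09610.

\bibitem[GKU19]{GKU19}
M.~Ghaffari, F.~Kuhn, and J.~Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. In \emph{FOCS}, 2019.

\bibitem[GLMPU23]{GLMPU23}
C.~Grunau, R.~Latypov, Y.~Maus, S.~Pai, and J.~Uitto. Conditionally optimal parallel coloring of forests. In \emph{DISC}, 2023. arXiv:2308.00355.

\bibitem[GMV91]{GMV91}
J.~Gil, Y.~Matias, and U.~Vishkin. Towards a theory of nearly constant time parallel algorithms. In \emph{FOCS}, 1991.

\bibitem[GPS88]{GPS88}
A.~V. Goldberg, S.~A. Plotkin, and G.~E. Shannon. Parallel symmetry-breaking in sparse graphs. \emph{SIAM J. Discrete Math.}, 1(4), 1988.

\bibitem[GSZ11]{GSZ11}
M.~T. Goodrich, N.~Sitchinava, and Q.~Zhang. Sorting, searching, and simulation in the MapReduce framework. In \emph{ISAAC}, 2011.

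\bibitem[H{\aa}s86]{Has86}
J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.

\bibitem[HCD89]{HCD89}
T.~Hagerup, M.~Chrobak, and K.~Diks. Optimal parallel 5-colouring of planar graphs. \emph{SIAM J. Comput.}, 18(2), 1989.

\bibitem[KMW16]{KMW16}
F.~Kuhn, T.~Moscibroda, and R.~Wattenhofer. Local computation: Lower and upper bounds. \emph{J. ACM}, 63(2), 2016.

\bibitem[Lin92]{Lin92}
N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem[LMN93]{LMN93}
N.~Linial, Y.~Mansour, and N.~Nisan. Constant depth circuits, Fourier transform, and learnability. \emph{J. ACM}, 40(3), 1993.

\bibitem[LTZ20]{LTZ20}
S.~C. Liu, R.~E. Tarjan, and P.~Zhong. Connected components on a PRAM in log diameter time. In \emph{SPAA}, 2020.

\bibitem[MPS26]{MPS26}
S.~Mitrovi\'c, T.~Pan, and W.-H. Sheu. Fixed-threshold peeling in sublinear MPC: Round-approximation tradeoffs and applications. arXiv:2608.10135, 2026.

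\bibitem[MPX13]{MPX13}
G.~L. Miller, R.~Peng, and S.~C. Xu. Parallel graph decompositions using random shifts. In \emph{SPAA}, 2013.

\bibitem[MV91]{MV91}
Y.~Matias and U.~Vishkin. Converting high probability into nearly-constant time, with applications to parallel hashing. In \emph{STOC}, 1991.

\bibitem[Ros08]{Ros08}
B.~Rossman. On the constant-depth complexity of $k$-clique. In \emph{STOC}, 2008.

\bibitem[Ros14]{Ros14}
B.~Rossman. Formulas vs.\ circuits for small distance connectivity. In \emph{STOC}, 2014.

\bibitem[RVW18]{RVW18}
T.~Roughgarden, S.~Vassilvitskii, and J.~R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{J. ACM}, 65(6), 2018.

\bibitem[SV84]{SV84}
L.~Stockmeyer and U.~Vishkin. Simulation of parallel random access machines by circuits. \emph{SIAM J. Comput.}, 13(2), 1984.

\bibitem[TV85]{TV85}
R.~E. Tarjan and U.~Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.}, 14(4), 1985.

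\end{thebibliography}

\end{document}
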